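# Moment optimality for small interest rates: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaquette proved that a discounted Markov decision process in discrete time with finitely many states and actions has a stationary policy that is moment optimal for every sufficiently small positive interest rate. We give a short proof that does not assume the corresponding theorem for a fixed rate. At a fixed rate the moment sequences lie in a box in which lexicographic infima exist, so the textbook argument for expected return can be applied to all moments at once. Uniformity in the rate follows because the moments of a stationary policy are rational functions of the discount factor.

## 1. Introduction

Blackwell [2] showed that, with finitely many states and actions, one stationary policy maximizes the expected discounted return for all interest rates near zero. Miller and Veinott [6] and Veinott [10] studied such policies through Laurent expansions. Jaquette [3] extended Blackwell's theorem to moment optimality, under which one maximizes the first moment of the return, breaks ties by minimizing the second, breaks remaining ties by maximizing the third, and so on.

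The proof in [3], the only one we know, expands a resolvent, derives a Laurent series for each moment, constructs a decreasing sequence of sets of policies, and shows that these sets and their intervals of optimality stabilize. It also takes as given that a stationary moment optimal policy exists at each fixed rate, which is proved in [4] with Laplace transforms. There are two other closely related approaches to the fixed-rate problem. Kadota, Kurano and Yasuda [5] obtain an optimality equation for general utilities from weak compactness of the return distributions and apply it to moment optimality. Bäuerle, Pitera and Stettner [1] prove by analyticity and policy improvement that a stationary policy is optimal for exponential utility with small risk aversion, and relate this to moment optimality.

We use the model of [3]. The state space $S$ and the action sets $A_i$ are finite and nonempty, and $F=\prod_{i\in S}A_i$. Each $f\in F$ has a return vector $r(f)$ and a stochastic matrix $P(f)$, whose $i$th entry and $i$th row depend only on $f(i)$. A policy is a sequence $\pi=(f_0,f_1,\dots)$ in $F$. We write $f\pi$ for $(f,f_0,f_1,\dots)$ and $f^\infty$ for the stationary policy $(f,f,\dots)$. The interest rate is $\rho>0$ and the discount factor is $\beta=(1+\rho)^{-1}$. If $X_t$ is the state at time $t$, the return is $R=\sum_{t\ge0}\beta^t r_{X_t}(f_t)$.

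The alternating signs disappear on passing to costs. Put $c(f)=-r(f)$ and
$$\mu_n(\pi,i)=E^\pi_i[(-R)^n],\qquad \mu(\pi,i)=(\mu_0(\pi,i),\mu_1(\pi,i),\dots).$$
For real sequences, $x\preceq y$ means that $x=y$ or that $x_n<y_n$ at the first index where they differ. This order is total and is preserved by sums with nonnegative weights. An *array* $u$ assigns a sequence $u(i)$ to each state, and $u_n$ denotes the vector $(u_n(i))_{i\in S}$. For arrays, $u\preceq v$ means $u(i)\preceq v(i)$ for every $i$.

A policy $\pi^*$ is *moment optimal* if $\mu(\pi^*)\preceq\mu(\pi)$ for all $\pi$. Since $-\mu_n=(-1)^{n+1}E[R^n]$, such a policy lexicographically maximizes the signed moments of return from every initial state. It therefore also maximizes the sequence of signed moment vectors, as required in [3].

Section 2 shows that the moments of a stationary policy are rational in $\beta$, and Section 3 proves Jaquette's theorem. No transforms, series expansions, compactness of policies or policy improvement are used, and no result is imported from the papers cited.

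Several ingredients are borrowed. The moment recursion is in [3], and the use of rational functions is Blackwell's [2]. Lemma 3.1 is a standard fact about lexicographic products. Lemma 3.2 follows the usual proof for expected return, as in Ross [7]. Order-preserving policy operators are studied in general by Sargent and Stachurski [8], and finite-dimensional lexicographic criteria with triangular recursions by Shakerinava, Ravanbakhsh and Oberman [9]. Our contribution is to apply the usual proof to the whole moment sequence, taking the infimum in the lexicographic order itself.

## 2. Rational form of the moments of return

For a real number $a$ and a sequence $x$, and for $f\in F$ and an array $u$, define
$$(\Phi_a x)_n=\sum_{k=0}^n\binom nk a^{n-k}\beta^k x_k,\qquad (T_fu)(i)=\sum_{j\in S}P_{ij}(f)\,\Phi_{c_i(f)}u(j),$$
with $0^0=1$. Under $f\pi$, the total cost from state $i$ is $c_i(f)$ plus $\beta$ times the total cost of $\pi$ from the next state. Conditioning on that state and applying the binomial theorem gives
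$$\mu(f\pi)=T_f\,\mu(\pi),\qquad\text{and in particular}\qquad \mu(f^\infty)=T_f\,\mu(f^\infty).\tag{2.1}$$

If $x$ and $y$ first differ at index $n$, then so do $\Phi_ax$ and $\Phi_ay$, and the difference there is multiplied by $\beta^n>0$. Thus $\Phi_a$ preserves $\preceq$, and hence
$$u\preceq v\quad\Longrightarrow\quad T_fu\preceq T_fv.\tag{2.2}$$

Separating the term $k=n$ in the definition, we have
$$(T_fu)_n=\beta^nP(f)u_n+b_n,\tag{2.3}$$
where the entries of $b_n$ are polynomials in $\beta$ and the entries of $u_0,\dots,u_{n-1}$, with coefficients depending only on $f$ and $n$.

Take $u=\mu(f^\infty)$. Then $u_0=\mathbf 1$, and for $n\ge1$ equations (2.1) and (2.3) give $(I-\beta^nP(f))u_n=b_n$. The matrix on the left is invertible for $0<\beta<1$, because $\beta^nP(f)$ has norm $\beta^n<1$ as an operator for the maximum norm. Cramer's rule and induction on $n$ now yield the following.

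**Theorem 1.** *For every $f\in F$, $i\in S$ and $n\ge0$, the moment $\mu_n(f^\infty,i)$ is a rational function of $\beta$ on $(0,1)$, with no pole in that interval.*

## 3. Stationary optimal policies for small interest rates

For the first two lemmas fix $\beta\in(0,1)$. Let $\bar c=\max_{f,i}|c_i(f)|$ and $K=\bar c/(1-\beta)$, and put
$$B=\{x:\ x_0=1,\ |x_n|\le K^n\text{ for all }n\ge1\}.$$
Since $|R|\le K$, every $\mu(\pi,i)$ lies in $B$. For $x\in B$ and $|a|\le\bar c$ we have $(\Phi_ax)_0=1$ and $|(\Phi_ax)_n|\le(\bar c+\beta K)^n=K^n$. As $B$ is convex, each $T_f$ maps $B^S$ into itself.

**Lemma 3.1.** *Every set $D\subseteq B$ has a greatest lower bound in $(B,\preceq)$.*

*Proof.* Define $x\in B$ by $x_0=1$ and, successively,
$$x_n=\inf\{y_n:\ y\in D,\ y_k=x_k\text{ for all }k<n\},$$
taking $x_n=K^n$ if this set is empty. If $y\in D$ first differs from $x$ at $n$, then $y_n$ belongs to the set, so $x_n<y_n$. Thus $x$ is a lower bound of $D$.

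Suppose $z\in B$ first differs from $x$ at $n$, with $x_n<z_n$. Then $x_n<K^n$, so the set is nonempty and contains some $y_n<z_n$. The corresponding $y\in D$ strictly precedes $z$, so $z$ is not a lower bound. ∎

**Lemma 3.2.** *For each $\beta\in(0,1)$, some stationary policy is moment optimal.*

*Proof.* Let $v(i)$ be the greatest lower bound in $B$ of the sequences $\mu(\pi,i)$, over all policies $\pi$. The sequence $(T_gv)(i)$ depends on $g$ only through $g(i)$. Choosing a minimizing action in each state, we obtain $f\in F$ with $T_fv\preceq T_gv$ for all $g\in F$.

Every policy has the form $g\pi$, and by (2.2) and (2.1),
$$T_fv\preceq T_gv\preceq T_g\,\mu(\pi)=\mu(g\pi).$$
So $(T_fv)(i)$ is a lower bound in $B$ of the sequences defining $v(i)$. Writing $w=\mu(f^\infty)$, we conclude that
$$T_fv\preceq v\preceq w=T_fw.\tag{3.1}$$

It remains to show that $v=w$. We have $v_0=w_0$. Let $n\ge1$, suppose that $v_k=w_k$ for all $k<n$, and put $d=w_n-v_n$. By (2.3), $T_fv$ agrees with $T_fw=w$ at all indices below $n$, and
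$$w_n-(T_fv)_n=\beta^nP(f)d.$$
All the arrays in (3.1) therefore agree below $n$, so $(T_fv)_n\le v_n\le w_n$ componentwise. That is,
$$0\le d\le\beta^nP(f)d.$$
Hence $\max_i d_i\le\beta^n\max_i d_i$, and $d=0$. By induction $w=v$, so $\mu(f^\infty)\preceq\mu(\pi)$ for every $\pi$. ∎

We now let $\beta$ vary.

**Lemma 3.3.** *There is a $\beta_0\in(0,1)$ such that, for all $f,g\in F$ and $i\in S$, either $\mu(f^\infty,i)=\mu(g^\infty,i)$ throughout $(\beta_0,1)$, or these sequences first differ at the same index and in the same direction throughout $(\beta_0,1)$.*

*Proof.* Fix $f,g,i$. By Theorem 1, the differences $\mu_n(f^\infty,i)-\mu_n(g^\infty,i)$ are rational functions of $\beta$. If all vanish identically, the first alternative holds. Otherwise the first one that does not vanish identically has finitely many zeros. It therefore has a constant nonzero sign on some interval $(\beta',1)$, where the second alternative holds. There are only finitely many triples $(f,g,i)$, so one $\beta_0$ serves for all. ∎

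**Theorem 2** (Jaquette [3]). *For a process with finite state and action sets, there are $\rho_0>0$ and $f\in F$ such that $f^\infty$ is moment optimal for every interest rate in $(0,\rho_0)$.*

*Proof.* Fix $\beta_1\in(\beta_0,1)$, and by Lemma 3.2 let $f^\infty$ be moment optimal at $\beta_1$. Given any $\beta\in(\beta_0,1)$, let $g^\infty$ be moment optimal at $\beta$. The relation $\mu(f^\infty)\preceq\mu(g^\infty)$ holds at $\beta_1$, so by Lemma 3.3 it holds at $\beta$. Thus $f^\infty$ is moment optimal at $\beta$ as well. Take $\rho_0=\beta_0^{-1}-1$. ∎

We close with three remarks. The first two recover the other results of [3] on moments and optimal policies.

First, a stationary policy is optimal for the first $m$ moments exactly when those moments equal the ones of the policy $f^\infty$ in Theorem 2, in every state. By Lemma 3.3 this condition does not depend on $\rho\in(0,\rho_0)$. Hence the sets of such policies are nonempty and constant on one common interval, for all $m\le\infty$.

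Second, for a stationary policy the function $\beta^nE_i[R^n]$ is rational in $\rho$ by Theorem 1, and its absolute value is at most $(\beta K)^n=(\bar c/\rho)^n$. Its pole at $\rho=0$ therefore has order at most $n$. This gives the Laurent expansion $E_i[R^n]=(1+\rho)^n\sum_{k\ge-n}y_k\rho^k$ for small $\rho>0$, with coefficients depending on the policy, $i$ and $n$.

Third, Theorem 2 remains true when the competing policies may be randomized and depend on the history. In Lemma 3.2, take the greatest lower bound $v$ over this larger class. Conditioning on the first action and the next state expresses $\mu(\pi,i)$ as an average of the sequences $\sum_jP_{ij}(g)\Phi_{c_i(g)}\mu(\pi',j)$. Here $g(i)$ is the first action, and the continuation $\pi'$ may depend on $i$, $g(i)$ and $j$. Each of these sequences is $\succeq(T_gv)(i)\succeq(T_fv)(i)$. Thus (3.1) still holds, and the rest of the proof is unchanged.
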